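\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pk}{\mathrm{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Linear Convergence of the Cutting-Plane Algorithm for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

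\begin{document}
\maketitle

\begin{abstract}
The algorithm of Gladin et al.\ for constrained Markov decision processes is revisited. It combines an entropy-regularized policy optimizer with Vaidya's cutting-plane method. A short self-contained proof of its linear convergence is given. The suboptimality of a policy in the regularized Lagrangian is the relative entropy of a randomly stopped trajectory, so Pinsker's inequality bounds the optimality gap and the constraint violation at once. The dual function is never differentiated, and the assumptions of ergodicity and uniqueness are dropped. The rates of both subroutines are proved directly, and a scaling error in the original violation bound is corrected.
\end{abstract}

\section{Introduction}
This paper concerns the discounted constrained Markov decision process (CMDP) \citep{altman1999}, in which one expected reward is maximized while $m$ others are kept above given thresholds. \citet{gladin2023} apply Vaidya's method to the entropy-regularized dual problem and compute the cuts by natural policy gradient (NPG). Their Theorem~4.4 states that the optimality gap and the constraint violation of the output decay exponentially in the number of cuts, up to the error of NPG.

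Their proof shows that the dual function has a Lipschitz gradient, converts the dual gap into bounds on that gradient, and then transfers these bounds to the inexact policy. It takes nine supporting statements. It also imports Danskin's theorem, perturbation bounds for ergodic chains \citep{mitrophanov2005,li2021}, and convergence theorems for NPG \citep{cen2022} and for Vaidya's method \citep{gladin2021}. We prove the theorem by showing that the output visits state-action pairs with nearly the same frequencies as one feasible, nearly optimal policy.

\subsection{Related work}
The closest arguments are those of \citet[Section~3]{ying2022} and \citet[Section~3.3]{lu2026}. Ying et al.\ convert a dual gap into primal guarantees through quadratic growth of the regularized Lagrangian, and we follow this idea. They measure distance between policies, which requires every state to be visited. Lu et al.\ obtain such a conversion without coverage, so the possibility of dropping assumptions of this kind is already known. They analyze gradient steps on the dual, with polynomial rates. Their bound on constraint values in terms of Lagrangian suboptimality carries the factor $(1-\gamma)^{-3/2}$, whereas the theorem of Gladin et al.\ calls for $(1-\gamma)^{-1}$. See Table~\ref{tab}.

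Several ingredients are known, and we reprove them. Lemma~\ref{lem:identity} is the soft suboptimality identity of \citet{mei2020}, which rests on the soft Bellman equation \citep{nachum2017}. The comparison of divergences in Lemma~\ref{lem:key} is Lemma~A.1 of \citet{moulin2023}. Its finite-horizon form was combined with Pinsker's inequality to control optimization errors by \citet{neu2021}. Quadratic convergence of soft policy iteration, with constants depending on $\gamma$, appears in \citet{cen2022}, \citet{li2023} and \citet{liu2024}. Appendix~\ref{app:vaidya} follows the potential argument of \citet{vaidya1996}; see also \citet{anstreicher1997} and \citet{bubeck2015}. We shorten it with the Ball--Barthe determinant inequality \citep{barthe1998}. The passage from volume to function value is classical, and \citet{gladin2021} treat inexact cuts.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
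\hline
Analysis & Dual method & Assumption on the chain & Uses dual smoothness\\
\hline\hline
\citet{ying2022} & accelerated gradient & coverage & yes\\
\citet{gladin2023} & Vaidya & uniform ergodicity & yes\\
\citet{lu2026} & gradient & none & yes\\
This work & Vaidya & none & no\\
\hline
\end{tabular}
\caption{Analyses of entropy-regularized dual methods with several constraints.}
\label{tab}
\end{table}

\subsection{Main contributions}
The nine supporting statements and the perturbation theory are replaced by two short lemmas (Appendix~\ref{app:lemmas}). The first is a single inequality, and it does three jobs. It produces a saddle point, so no duality theorem is needed. It turns the dual gap into both primal bounds. It also absorbs the error of the final NPG call.

We prove the two convergence results that the original paper imports, in sharper form (Appendices~\ref{app:npg} and~\ref{app:vaidya}). In particular, the NPG error is quadratic in the accuracy parameter, with a constant free of $\gamma$. Beyond elementary analysis and linear algebra, the proof uses only Pinsker's inequality.

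We recover the original optimality bound exactly as printed. The printed violation bound is false when the constraint rewards are very small (Remark~\ref{rem:false}). We prove it whenever $R_{\max}\ge1/2$, and for every instance once the number of iterations is large. A correctly scaled bound with a better rate holds without any such restriction.

\section{Preliminaries}
\subsection{Markov Decision Process}
Let $\Sc$ and $\Ac$ be finite sets of states and actions, with $|\Ac|\ge2$ (otherwise there is only one policy). Let $\Pk$ be the transition kernel, $\gamma\in(0,1)$ the discount factor, $\rho$ the initial distribution and $\Pi$ the set of stationary policies. We write $\E^\pi$ for expectation under $\pi$ with $s_0\sim\rho$, and $\E^\pi_s$ when $s_0=s$. The visitation distribution of $\pi$ is
\[
\nu^\pi(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi\{s_t=s,\ a_t=a\}.
\]
For $f:\Sc\to\R$ put $\Pk f(s,a):=\sum_{s'}\Pk(s'|s,a)f(s')$. Telescoping gives
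\begin{equation}\label{eq:tele}
\E_s^\pi\sum_{t\ge0}\gamma^t\bigl[f(s_t)-\gamma\Pk f(s_t,a_t)\bigr]=f(s).
\end{equation}

\subsection{Constrained MDP}
The rewards $r_0,\dots,r_m$ are nonnegative functions on $\Sc\times\Ac$ with maxima $r_{i,\max}$, and $R_{\max}:=(\sum_{i=1}^m r_{i,\max}^2)^{1/2}$. Their values are $V_i^\pi:=\langle\nu^\pi,r_i\rangle/(1-\gamma)$, and $V^\pi:=(V_1^\pi,\dots,V_m^\pi)$. The problem is
\[
V_0^*:=\max\{V_0^\pi:\ \pi\in\Pi,\ V^\pi\ge c\}.
\]
A constraint with a negative threshold is vacuous, so we take $c\in\R^m_+$, as \citet[Lemma~C.3]{gladin2023} do implicitly. A policy is \emph{$\kappa$-optimal} if $V_0^*-V_0^\pi\le\kappa$ and $\|[c-V^\pi]_+\|_2\le\kappa$.

\subsection{Notation}
Vector inequalities and the positive part $[\cdot]_+$ are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\pmb\pi=3.14\ldots$ We compare policies by the pseudometric
\[
\dist(\pi,\pi'):=\tfrac12\|\nu^\pi-\nu^{\pi'}\|_1\le1 .
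\]
Since $0\le r_i\le r_{i,\max}$,
\begin{equation}\label{eq:values}
|V_i^\pi-V_i^{\pi'}|\le\frac{r_{i,\max}}{1-\gamma}\dist(\pi,\pi'),\qquad i=0,\dots,m.
\end{equation}
Pinsker's inequality states that $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ for probability distributions $p,q$ on a countable set.

\section{Cutting-plane algorithm for CMDP}
The discounted entropy $\Hc(\pi):=-\E^\pi\sum_t\gamma^t\log\pi(a_t|s_t)$ lies in $[0,\log|\Ac|/(1-\gamma)]$. For $\tau\in(0,1]$ define
\[
\Lc(\pi,\lambda):=V_0^\pi+\langle\lambda,V^\pi-c\rangle+\tau\Hc(\pi),\qquad
d(\lambda):=\max_{\pi\in\Pi}\Lc(\pi,\lambda).
\]
The function $d$ is finite and convex on $\R^m$, hence continuous. The algorithm minimizes it over $\R^m_+$ using the following two components.

\subsection{Entropy-regularized policy optimizer}
Fix $\lambda$ and let $r_\lambda:=r_0+\sum_i\lambda_ir_i$. The soft value functions of a policy are
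\[
v^\pi(s):=\E^\pi_s\sum_{t\ge0}\gamma^t\bigl[r_\lambda(s_t,a_t)-\tau\log\pi(a_t|s_t)\bigr],\qquad
Q^\pi:=r_\lambda+\gamma\Pk v^\pi,
\]
so that $\Lc(\pi,\lambda)=\langle\rho,v^\pi\rangle-\langle\lambda,c\rangle$. The map $v\mapsto\tau\log\sum_a\exp((r_\lambda+\gamma\Pk v)(\cdot,a)/\tau)$ is a $\gamma$-contraction in the maximum norm. Its fixed point $v_\lambda$ defines a positive policy $\pi_\lambda$ by
\begin{equation}\label{eq:gibbs}
Q_\lambda:=r_\lambda+\gamma\Pk v_\lambda,\qquad
\pi_\lambda(a|s):=\exp\bigl((Q_\lambda(s,a)-v_\lambda(s))/\tau\bigr).
\end{equation}

The procedure $\mathrm{NPG}(r_\lambda,\tau,\delta)$ starts from the uniform policy $\pi^{(0)}$ and uses the learning rate $(1-\gamma)/\tau$, for which the update is $\pi^{(j+1)}(a|s)\propto\exp(Q^{\pi^{(j)}}(s,a)/\tau)$. It returns $\pi^{(n+1)}$ for some $n\ge0$ with
\begin{equation}\label{eq:stop}
2C_1\gamma^n\le\tau\delta,\qquad C_1:=\|Q_\lambda-Q^{\pi^{(0)}}\|_\infty .
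\end{equation}
This covers the procedure defined in \citet[Appendix~A.2]{gladin2023}. Their stopping rule implies \eqref{eq:stop}, and their joint rescaling of $r_\lambda$ and $\tau$ does not change the iterates.

\subsection{Vaidya's cutting-plane method}
Let a polytope $P$ be given by $k$ rows $a_i^\top y\ge b_i$ with $a_i\ne0$. At an interior point $y$ put
\[
u_i(y):=\frac{a_i}{a_i^\top y-b_i},\quad
H(y):=\sum_iu_iu_i^\top,\quad
\sigma_i(y):=u_i^\top H^{-1}u_i,\quad
\Vc(y):=\tfrac12\log\det H(y).
\]
The scores $\sigma_i$ sum to $m$. The minimizer of $\Vc$ is the \emph{volumetric center}.

\begin{algorithm}[ht]
\caption{Cutting-plane algorithm for CMDP \citep{gladin2023}}\label{alg}
\textbf{Input:} $T$, $\tau$, $\delta$, a simplex $P_0$, and parameters $0<\eta\le10^{-4}$, $0<\zeta\le10^{-3}\eta$.

For $t=0,\dots,T-1$, let $\lambda_t$ be the volumetric center of $P_t$, and form $P_{t+1}$ as follows.
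\begin{enumerate}
\item If $\min_i\sigma_i(\lambda_t)<\zeta$, delete a row with the smallest score.
\item Otherwise choose a cut $g_t$. If $\lambda_t\ge0$, put $\pi_t:=\mathrm{NPG}(r_{\lambda_t},\tau,\delta)$ and $g_t:=c-V^{\pi_t}$. If not, let $g_t$ be the indicator vector of the negative coordinates of $\lambda_t$. Add the row $g_t^\top y\ge b$, where $b<g_t^\top\lambda_t$ solves
\[
\frac{g_t^\top H(\lambda_t)^{-1}g_t}{(g_t^\top\lambda_t-b)^2}=\frac12\sqrt{\eta\zeta}.
\]
\end{enumerate}
\textbf{Output:} $\pi_T:=\mathrm{NPG}(r_{\lambda_T},\tau,\delta)$, where $\lambda_T$ minimizes $d$ among the iterates in $\R^m_+$.
\end{algorithm}

If $g_t=0$, no row can be added, and we go directly to the output step.

\section{Convergence results}
\begin{assumption}[Slater condition]\label{as:slater}
There are $\xi>0$ and $\pi_\xi\in\Pi$ with $V^{\pi_\xi}\ge c+\xi\mathbf 1$.
\end{assumption}
Define
\begin{gather*}
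B_\lambda:=\frac{r_{0,\max}+\log|\Ac|}{(1-\gamma)\xi},\qquad
G:=B_\lambda\Bigl(\xi+\frac{\sqrt mR_{\max}}{1-\gamma}\Bigr),\\
\Lambda:=\{\lambda\ge0:\|\lambda\|_1\le B_\lambda\}\ \subset\
P_0:=\{y:\ y\ge-B_\lambda\mathbf 1,\ \mathbf 1^\top y\le mB_\lambda\}.
\end{gather*}
This $P_0$ is the simplex of \citet[Appendices~B and~D]{gladin2023}; the matrices displayed in their theorem have the signs reversed. Its volumetric center is its centroid $\frac{m-1}{m+1}B_\lambda\mathbf 1\ge0$, so the output is always defined.

\begin{theorem}\label{thm}
Let Assumption~\ref{as:slater} hold. Fix $T\ge1$ and $\delta>0$, and run Algorithm~\ref{alg} from $P_0$ with
\[
\tau:=\min\{1,\epsilon^{1/3}\},\qquad
\epsilon:=\frac{2m^2G}{\zeta}\exp\Bigl(\frac{\log\pmb\pi-\zeta T}{2m}\Bigr).
\]
Then
\begin{equation}\label{eq:main}
V_0^*-V_0^{\pi_T}\le\frac{r_{0,\max}(\tau^3+\delta)+\tau\log|\Ac|}{1-\gamma},\qquad
\|[c-V^{\pi_T}]_+\|_2\le\frac{R_{\max}(\tau^3+\delta)}{1-\gamma}.
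\end{equation}
Consequently, for every number $L_\beta\ge1$,
\begin{multline}\label{eq:oldgap}
V_0^*-V_0^{\pi_T}\le\frac{B_\lambda R_{\max}\sqrt{2mL_\beta}}{1-\gamma}\sqrt{\epsilon^{2/3}+6\gamma\delta}
+2\epsilon+18\gamma\delta\epsilon^{1/3}\\
+\frac{\log|\Ac|}{1-\gamma}\epsilon^{1/3}
+\sqrt mB_\lambda\frac{L_\beta|\Ac|R_{\max}}{1-\gamma}\delta,
\end{multline}
and, if $2R_{\max}L_\beta\ge\tau$,
\begin{equation}\label{eq:oldviol}
\|[c-V^{\pi_T}]_+\|_2\le\frac{2R_{\max}^2L_\beta}{1-\gamma}(\epsilon^{2/3}+6\gamma\delta)+\frac{L_\beta|\Ac|R_{\max}}{1-\gamma}\delta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Inequalities \eqref{eq:oldgap} and \eqref{eq:oldviol} are the conclusions of Theorem~4.4 of \citet{gladin2023}. That theorem also assumes that $\Lc(\cdot,\lambda)$ has a unique maximizer, whose chain is within $C_M\beta^t$ of stationarity in total variation at time $t$. It takes $L_\beta=\lceil\log_\beta C_M^{-1}\rceil+(1-\beta)^{-1}+1$, which exceeds $1$.\footnote{For $|\Sc|\ge2$ the case $t=0$ forces $C_M\ge1/2$; for $|\Sc|=1$ we adopt this as a normalization. Then $L_\beta\ge1+(1-\log2)/(1-\beta)$.}

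\begin{remark}\label{rem:false}
Some condition is needed for \eqref{eq:oldviol}, because its first term is quadratic in the units of the constraints. Take one state, two actions, $\gamma=1/2$, $m=T=1$, $r_0\equiv1$, $r_1=(h,3h)$, $c=5h$ and $\xi=\delta=h$. All the original assumptions hold, with $C_M=1$ and $\beta=1/2$, and $\epsilon$ does not depend on $h$. Here $\lambda_T=\lambda_0=0$, the output is uniform, and the violation equals $h$. The right side of \eqref{eq:oldviol} is $\Oc(h^2)$ as $h\to0$.

With $R_{\max}$ in place of $R_{\max}^2$, as in the last display of the original proof, \eqref{eq:oldviol} follows from \eqref{eq:main} unconditionally.
\end{remark}

\begin{corollary}\label{cor}
Let $\kappa\in(0,1)$ and $K:=(r_{0,\max}+R_{\max}+\log|\Ac|)/(1-\gamma)$. With $\delta=\kappa/(2K)$, Algorithm~\ref{alg} returns a $\kappa$-optimal policy after
\[
T=\Oc\Bigl(\frac m\zeta\log\frac{mGK}{\zeta\kappa}\Bigr)
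\]
iterations. If $\bar C\ge1$ bounds $C_1$ in all calls, then $\Oc\bigl(\frac{T}{1-\gamma}\log\frac{4\bar CK}{\kappa}\bigr)$ NPG steps suffice in total.
\end{corollary}

\begin{remark}
For bounded rewards and $\xi\le1$ we get $T=\Oc\bigl(\frac m\zeta\log\frac{m\log|\Ac|}{(1-\gamma)\zeta\xi\kappa}\bigr)$, which is the original count without the mixing parameter. The original proof also uses a uniform bound $\bar C$, and absorbs it into $\Oc(\cdot)$. To make it explicit, replace $\R^m_+$ by $\Lambda$ in the NPG test and in the output step, and use $g_t=-\mathbf 1$ when $\lambda_t\in\R^m_+\setminus\Lambda$. This cut removes no point of $\Lambda$, so the corollary holds with the same proof. Every call then has $0\le Q^{\pi^{(0)}}\le Q_\lambda\le G$, and hence $C_1\le G$.
\end{remark}

\section{Conclusion}
Linear convergence of the cutting-plane algorithm needs only the Slater condition. When policies are compared through their visitation distributions, one entropy inequality carries the dual gap to both primal errors. Smoothness of the dual function and mixing of the chain play no role.

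\appendix
\part*{Supplementary Materials}

\section{Natural policy gradient (NPG)}\label{app:npg}

\begin{lemma}\label{lem:identity}
For all $\pi$, $\lambda$ and $s$,
\[
v_\lambda(s)-v^\pi(s)=\tau\,\E^\pi_s\sum_{t\ge0}\gamma^t\log\frac{\pi(a_t|s_t)}{\pi_\lambda(a_t|s_t)}\ge0 .
\]
Hence $\pi_\lambda$ maximizes $\Lc(\cdot,\lambda)$, and $d(\lambda)-\Lc(\pi,\lambda)=\langle\rho,v_\lambda-v^\pi\rangle$.
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $r_\lambda=\tau\log\pi_\lambda+v_\lambda-\gamma\Pk v_\lambda$. Substitute this into the definition of $v^\pi$ and apply \eqref{eq:tele}. Given $s_t$, the mean of each logarithm is a relative entropy, so it is nonnegative.
\end{proof}

\begin{lemma}\label{lem:npg}
The policy $\tilde\pi=\mathrm{NPG}(r_\lambda,\tau,\delta)$ satisfies $d(\lambda)-\Lc(\tilde\pi,\lambda)\le\tau\delta^2/8$.
\end{lemma}
\begin{proof}
Consider one update $\pi\mapsto\pi^+$ and put
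\[
x:=\frac{Q_\lambda-Q^\pi}{\tau}\ge0,\qquad M:=\max x,\qquad
u(s):=\frac{v_\lambda(s)}\tau-\log\sum_ae^{Q^\pi(s,a)/\tau}.
\]
Then $\pi^+=\pi_\lambda e^{u-x}$. Thus $e^{u(s)}=\sum_a\pi^+(a|s)e^{x(s,a)}$, and $0\le u\le M$. Jensen's inequality gives $v^\pi=\sum_a\pi\,(Q^\pi-\tau\log\pi)\le\tau\log\sum_ae^{Q^\pi/\tau}$. So $\tau u\le v_\lambda-v^\pi$, and therefore $\gamma\Pk u\le x$.

The function $\phi(y):=y-e^{-M}(e^y-1)$ is concave and nondecreasing on $[0,M]$, with $\phi(0)=0$. Hence $\gamma\Pk\phi(u)\le\phi(\gamma\Pk u)\le\phi(x)$. At every state the exponential terms cancel on averaging over $a\sim\pi^+$, so
\[
\E_{a}\log\frac{\pi^+}{\pi_\lambda}=\E_{a}[u-x]=\E_{a}[\phi(u)-\phi(x)]\le\E_{a}[\phi(u)-\gamma\Pk\phi(u)].
\]
Lemma~\ref{lem:identity} and \eqref{eq:tele} now give
\[
(v_\lambda-v^{\pi^+})/\tau\le\phi(u)\le\phi(M)=M-1+e^{-M}\le\min\{M,\ M^2/2\}.
\]
By the first bound, the next value of $M$ is at most $\gamma M$. After $n$ updates, $M\le\gamma^nC_1/\tau\le\delta/2$. Apply the second bound to the last update.
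\end{proof}

\section{Volume estimate for Vaidya's cutting-plane method}\label{app:vaidya}

\begin{lemma}\label{lem:vol}
For any nonzero cuts $g_t$, the polytopes $P_t$ are bounded, and
\[
\vol P_T<\alpha^m\vol\Lambda,\qquad\text{where }\ \alpha:=\frac{5m^3}\zeta e^{-2\zeta T/m}.
\]
\end{lemma}
\begin{proof}
Let $x,y$ be interior points for a system of rows that span $\R^m$. By the Cauchy--Binet formula, $\ell\mapsto\log\det\sum_ie^{\ell_i}u_i(x)u_i(x)^\top$ is the logarithm of a nonnegative combination of exponentials of linear forms. It is therefore convex, and its gradient at $0$ is $(\sigma_i(x))_i$. At $\ell_i=-2\log(1+z_i)$, where $z_i:=u_i(x)^\top(y-x)$, it equals $2\Vc(y)$. Hence
\begin{equation}\label{eq:tangent}
\Vc(y)\ge\Vc(x)-\sum_i\sigma_i(x)\log(1+z_i),\qquad
\nabla\Vc(x)=-\sum_i\sigma_i(x)u_i(x).
\end{equation}

\emph{One step.} Suppose $P_t$ is bounded, and let $x=\lambda_t$. Choose coordinates with $H(x)=I$; this shifts the old and new barriers by the same constant. Write $u_i:=u_i(x)$ and $\sigma_i:=\|u_i\|_2^2$. Over the old rows, $\sum u_iu_i^\top=I$ and $\sum\sigma_iu_i=0$.

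Let $u$ be the vector of the row that is added ($\omega=1$) or deleted ($\omega=-1$), and put
\[
\theta:=\|u\|_2^2,\qquad w_i:=u_i^\top u,\qquad\omega':=\omega/(1+\omega\theta).
\]
For an addition, $\theta=\frac12\sqrt{\eta\zeta}$ and all old rows have $\sigma_i\ge\zeta$. For a deletion, $\theta<\zeta$ and all rows have $\sigma_i\ge\theta$. From now on $i$ runs over the rows of $P_{t+1}$. In both cases
\begin{equation}\label{eq:small}
\theta\le\eta,\qquad|\omega'|\le2,\qquad\theta\le\sqrt{\eta\sigma_i},\qquad|w_i|\le\sqrt{\theta\sigma_i}\le\sqrt{\eta\sigma_i}.
\end{equation}
The new matrix at $x$ is $I+\omega uu^\top$, with inverse $I-\omega'uu^\top$. So the new scores at $x$ are $q_i:=\sigma_i-\omega'w_i^2$. Since $\sum\sigma_iu_i=\omega\theta u$ and $\sum w_iu_i=(1+\omega\theta)u$, the weights $p_i:=\sigma_i-\omega'\theta w_i$ satisfy $\sum p_iu_i=0$. By \eqref{eq:small}, $p_i,q_i\ge\sigma_i/2>0$. The new rows thus span $\R^m$ and have a vanishing positive combination, so $P_{t+1}$ is bounded.

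Applying $\log s\le s-1$ to $p_i(1+z_i)/q_i$ and to $q_i/p_i$ gives $q_i\log(1+z_i)\le p_iz_i+(p_i-q_i)^2/p_i$. We have $\sum p_iz_i=0$ and $p_i-q_i=\omega'w_i(w_i-\theta)$, so \eqref{eq:small} yields
\[
\sum_iq_i\log(1+z_i)\le32\eta\sum_iw_i^2=32\eta\,\theta(1+\omega\theta)\le\theta/10 .
\]
Let $\Vc_t$ be the minimum of the barrier of $P_t$. By \eqref{eq:tangent} for the new rows,
\[
\Vc_{t+1}-\Vc_t\ge\tfrac12\log(1+\omega\theta)-\theta/10 .
\]
This is at least $\theta/3\ge5\zeta$ for an addition, and at least $-\theta\ge-\zeta$ for a deletion.

\emph{Counting.} A bounded polytope has at least $m+1$ rows, and $P_0$ has exactly $m+1$. So at least half of the steps are additions, and $\Vc_T\ge\Vc_0+2\zeta T$. On $P_0$ all slacks are at most $2mB_\lambda$, whence $H\succeq(2mB_\lambda)^{-2}I$ and $e^{-\Vc_0}\le(2mB_\lambda)^m$. A row is added only when all scores are at least $\zeta$, and the scores sum to $m$. So $P_T$ has $k\le m/\zeta+1$ rows.

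\emph{Volume.} Now let $x$ maximize the product of the slacks of $P_T$, so that $\sum u_i(x)=0$. For $y\in P_T$ the numbers $1+z_i$ are nonnegative and sum to $k$. Thus $(y-x)^\top H(x)(y-x)=\sum z_i^2\le k^2$. Bounding the volume of this ellipsoid gives
\[
\vol P_T\le(2k)^me^{-\Vc(x)}\le(2k)^me^{-\Vc_T}\le(4kmB_\lambda)^me^{-2\zeta T}.
\]
Finally, $\vol\Lambda\ge(B_\lambda/m)^m$ and $4k<5m/\zeta$.
\end{proof}

\section{Supporting lemmas}\label{app:lemmas}

The first lemma says that near-maximizers of the Lagrangian have nearly the same visitation distribution.

\begin{lemma}\label{lem:key}
For all $\pi$ and $\lambda$, \ $2\tau\dist(\pi,\pi_\lambda)^2\le d(\lambda)-\Lc(\pi,\lambda)$.
\end{lemma}
\begin{proof}
Stop the trajectory at an independent time $N$ with $\Pr\{N\ge t\}=\gamma^t$. Let $p$ and $q$ be the laws of $(s_0,a_0,\dots,s_N,a_N)$ under $\pi$ and $\pi_\lambda$. Only the action probabilities survive in the ratio $p/q$. So by Lemma~\ref{lem:identity},
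\[
\mathrm{KL}(p\|q)=\E^\pi\sum_{t\ge0}\gamma^t\log\frac{\pi(a_t|s_t)}{\pi_\lambda(a_t|s_t)}=\frac{d(\lambda)-\Lc(\pi,\lambda)}\tau .
\]
The last pair $(s_N,a_N)$ has law $\nu^\pi$ under $p$ and $\nu^{\pi_\lambda}$ under $q$. Hence $2\dist(\pi,\pi_\lambda)\le\|p-q\|_1$, and Pinsker's inequality finishes the proof.
\end{proof}

The second lemma supplies the policy with which the output is compared.

\begin{lemma}\label{lem:saddle}
Under Assumption~\ref{as:slater}, $0\le d\le G$ on $\Lambda$, and $d$ attains its minimum $d^*$ over $\R^m_+$ at some $\lambda^*\in\Lambda$. The policy $\bar\pi:=\pi_{\lambda^*}$ satisfies
\begin{equation}\label{eq:saddle}
\Lc(\bar\pi,\mu)\ge d^*\ge V_0^*\qquad\text{for all }\mu\in\R^m_+ .
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda\ge0$,
\[
\xi\|\lambda\|_1\le\Lc(\pi_\xi,\lambda)\le d(\lambda)\le\xi B_\lambda+\frac{R_{\max}}{1-\gamma}\|\lambda\|_1 .
\]
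So $0\le d\le G$ on the compact set $\Lambda$, and $d>d(0)$ on $\R^m_+\setminus\Lambda$. This gives $\lambda^*$. Every feasible $\pi$ has $V_0^\pi\le\Lc(\pi,\lambda^*)\le d^*$, so $V_0^*\le d^*$.

For $h\in(0,1]$ let $\lambda':=\lambda^*+h(\mu-\lambda^*)$ and $\pi':=\pi_{\lambda'}$. Since $d^*\le d(\lambda')=\Lc(\pi',\lambda')$, Lemma~\ref{lem:key} gives
\[
2\tau\dist(\pi',\bar\pi)^2\le\Lc(\pi',\lambda')-\Lc(\pi',\lambda^*)=h\langle\mu-\lambda^*,V^{\pi'}-c\rangle .
\]
The right side is $\Oc(h)$, so $V^{\pi'}\to V^{\bar\pi}$ as $h\to0$ by \eqref{eq:values}. It is also nonnegative. Dividing by $h$ and passing to the limit, we get $0\le\langle\mu-\lambda^*,V^{\bar\pi}-c\rangle=\Lc(\bar\pi,\mu)-d^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

The plan is to bound the dual gap, deduce that
\begin{equation}\label{eq:close}
\dist(\pi_T,\bar\pi)\le\tau^3+\delta,
\end{equation}
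and read off both errors. If $\epsilon>1$, then $\tau=1$ and \eqref{eq:close} is trivial. So in the first two steps we assume $\epsilon=\tau^3\le1$.

\paragraph{1. The dual gap.} We claim that
\begin{equation}\label{eq:dual}
d(\lambda_T)-d^*\le\epsilon^4+\tau\delta^2/8 .
\end{equation}
Since $e^{-\zeta T/(2m)}\le\zeta\epsilon/(2m^2G)$ and $G\ge\log2>1/2$, the number $\alpha$ of Lemma~\ref{lem:vol} satisfies
\[
\alpha G\le\frac{5\zeta^3\epsilon^4}{16m^5G^3}\le\frac{\epsilon^4}2,\qquad\text{and so }\alpha\le1 .
\]
The set $(1-\alpha)\lambda^*+\alpha\Lambda\subset\Lambda$ has larger volume than $P_T$, so it contains a point $z\notin P_T$. By convexity, $d(z)\le d^*+\alpha G\le d^*+\epsilon^4$.

As $z\in P_0$, it violates a row added at some step $t$, and hence $g_t^\top z<g_t^\top\lambda_t$. This is impossible if $\lambda_t$ has a negative coordinate, since then $g_t^\top\lambda_t<0\le g_t^\top z$. So $\lambda_t\ge0$ and $g_t=c-V^{\pi_t}$, and the inequality says that $\Lc(\pi_t,\lambda_t)<\Lc(\pi_t,z)$. By Lemma~\ref{lem:npg},
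\[
d(\lambda_T)\le d(\lambda_t)\le\Lc(\pi_t,\lambda_t)+\tau\delta^2/8\le d(z)+\tau\delta^2/8,
\]
which proves \eqref{eq:dual}. If the loop ends early with $g_t=0$, then $\Lc(\pi_t,\cdot)$ is constant and the same chain holds with $z=\lambda^*$.

\paragraph{2. The distance.} Both $\bar\pi$ and $\pi_T$ nearly maximize $\Lc(\cdot,\lambda_T)$. The first does so within $d(\lambda_T)-d^*$, by \eqref{eq:saddle}. The second does so within $\tau\delta^2/8$, by Lemma~\ref{lem:npg}. Lemma~\ref{lem:key} and the triangle inequality through $\pi_{\lambda_T}$ give
\[
\dist(\pi_T,\bar\pi)\le\sqrt{\frac{\epsilon^4}{2\tau}+\frac{\delta^2}{16}}+\frac\delta4\le\epsilon^{11/6}+\frac\delta2\le\tau^3+\delta .
\]

\paragraph{3. The primal errors.} Sending each coordinate of $\mu$ to infinity in \eqref{eq:saddle} shows that $V^{\bar\pi}\ge c$. Taking $\mu=0$ shows that $V_0^{\bar\pi}\ge V_0^*-\tau\log|\Ac|/(1-\gamma)$. Together with \eqref{eq:values} and \eqref{eq:close}, these two facts give \eqref{eq:main}.

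It remains to compare constants. The Slater condition gives $\xi\le R_{\max}/(1-\gamma)$, so $r_{0,\max}\le B_\lambda R_{\max}$. Also $\tau^3\le\tau\le\epsilon^{1/3}$. Hence the terms in $\tau^3$, $\tau$ and $\delta$ of the first bound in \eqref{eq:main} are at most the first, fourth and fifth terms of \eqref{eq:oldgap}, respectively. If $\tau\le2R_{\max}L_\beta$, then $\tau^3\le2R_{\max}L_\beta\epsilon^{2/3}$, and the second bound in \eqref{eq:main} gives \eqref{eq:oldviol}. \qed

\begin{remark}
The original proof works with the imported estimates $\epsilon+6\tau\gamma\delta$ for the dual gap and $6\tau\gamma\delta$ for the NPG error. With these inputs, Step~2 gives $\dist(\pi_T,\bar\pi)\le\sqrt{2(\epsilon^{2/3}+6\gamma\delta)}$, which already implies \eqref{eq:oldgap}. The sharper Lemmas~\ref{lem:npg} and~\ref{lem:vol} serve to reach the exponents in \eqref{eq:oldviol}. The original argument does not reach them: its Lemma~C.9 bounds the square of the violation and is then applied without the square root.
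\end{remark}

\subsection{Proof of Corollary~\ref{cor}}
Note that $\delta=\kappa/(2K)<1$. Let $T$ be the least positive integer for which $\epsilon\le\delta^3$; it has the stated order. The formula for $\epsilon$ exceeds $1$ at $T=0$, and each iteration multiplies it by $e^{-\zeta/(2m)}>1/8$. Hence $\delta/2\le\tau\le\delta$. By \eqref{eq:main}, both errors are at most $K(\tau+\delta)\le\kappa$. There are at most $T+1$ calls to NPG, and \eqref{eq:stop} holds in each of them with $n=\lceil(1-\gamma)^{-1}\log(4\bar C/\delta^2)\rceil$. \qed

\end{document}
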